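# A counterexample and a short corrected proof for an error bound in distributed nonparametric regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Varagnolo, Pillonetto and Schenato tune a distributed kernel estimator through a proposition consisting of two inequalities. The second one, which bounds the Euclidean distance from the centralized estimate, is false as stated, so the proposition has no proof at full strength. We give an exact counterexample and show that no universal multiplicative constant repairs it. We then prove the first inequality unchanged, and the second with its two constants increased by explicit terms. This holds for every continuous kernel with a Mercer expansion, given an upper bound on the number of measurements. The proof of the second inequality rests on one identity and one completed square, and the numerical factor in the added terms is optimal. The original constants are valid if the kernel norm replaces the Euclidean one throughout. For i.i.d. inputs and a fixed kernel, regularization parameter and nondegenerate truncation, they are also almost surely valid in the Euclidean norm for all sufficiently large networks.**

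***Index Terms*—distributed regression, regularization networks, a-posteriori bounds, eigenfunction expansions, counterexamples**

## I. INTRODUCTION

A sensor network with little bandwidth cannot afford to compute the kernel estimate that a central unit would obtain from all the data. It can instead agree on a few eigenfunction coefficients. To tune this cheaper estimator, the sensors need to know how far it lies from the centralized one.

The main theoretical result of Varagnolo, Pillonetto and Schenato [1, Prop. 3] bounds this distance in terms of local residuals. The purpose of this note is to give that result a simpler proof. This cannot be done for the statement as printed, because the statement is false. We therefore refute it, and give a short proof of a corrected statement with the same form, norm and hypotheses.

*Literature review:* the closest work is [1], from which we take the estimators, the proof of its first inequality and the splitting of the residuals. On-line performance bounds for such estimators are also the topic of [2], and a-priori statistical bounds are derived in [3]. We make no claim about the results of these two papers, and we know of no earlier correction of [1]. The effect of a kernel perturbation on ridge regression is bounded in [4], [5], where the error is measured on predictions.

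Our tools are classical. Viewing an approximate solution as the exact solution for perturbed data is backward error analysis [6]. The completed square is the usual stability estimate for Tikhonov regularization [7]. Testing optimality conditions against the difference of two solutions is standard in stability analysis [8], as is controlling empirical covariances in Hilbert–Schmidt norm [9].

*Statement of contributions:* under Assumption 1 below we show that:

- the second inequality of [1, Prop. 3] can fail by an arbitrarily large factor, for any number of sensors (Prop. 2);
- it holds for all data once its constants are increased by explicit terms, whose numerical factor cannot be lowered (Props. 3 and 4);
- its original constants suffice in the kernel norm, and also in the Euclidean norm under an explicit condition on the input locations (Prop. 5).

The proof of Prop. 3 inverts no infinite matrix and uses no operator inequality. No result of [1] is used as a lemma.

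*Organization of the manuscript:* Secs. II–IV fix the model and the estimators. Sec. V states the results, Sec. VI works out the basic counterexample, and Sec. VII concludes. The remaining proofs are in the appendix.

## II. REGRESSION FRAMEWORK

Each of $S$ sensors holds a location $x_i$ in a compact set $\mathcal X\subset\mathbb R^n$ and a measurement $y_i\in\mathbb R$. In [1] the locations are i.i.d. with law $\mu$, and the measurements are noisy values of an unknown function. Except in Prop. 5(iii), our upper bounds hold for arbitrary data.

**Assumption 1** *A bound $S_{\max}\ge S$ is known. The kernel $K$ is continuous and has the pointwise Mercer expansion*
$$K(x,x')=\sum_e\lambda_e\phi_e(x)\phi_e(x'),\qquad\lambda_1\ge\lambda_2\ge\dots>0,$$
*with the $\phi_e$ orthonormal in $\mathcal L^2(\mu)$.*

We identify the function $\sum_e b_e\phi_e$ with its coefficient vector $b$. The hypothesis space $\mathcal H_K$ consists of the vectors of finite norm for the inner product $\langle a,b\rangle_K:=\sum_e a_eb_e/\lambda_e$. The Euclidean norm satisfies $\|b\|_2\le\sqrt{\lambda_1}\,\|b\|_K$.

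## III. CENTRALIZED REGRESSION

Fix $\gamma>0$ and set $\Lambda:=\operatorname{diag}(\lambda_e/\gamma)$. Let $C(x):=[\phi_1(x)\ \phi_2(x)\ \dots]$, and let $C$ be the matrix with rows $C_i:=C(x_i)$. Since $K(x,x)<\infty$, for all $v\in\mathbb R^S$ and $b\in\mathcal H_K$ we have $\Lambda C^Tv\in\mathcal H_K$ and
$$\gamma\langle\Lambda C^Tv,b\rangle_K=v^TCb.\tag{1}$$

The centralized estimate $b_c$ is the unique minimizer over $\mathcal H_K$ of
$$Q(b):=\|y-Cb\|_2^2+\gamma\|b\|_K^2.$$
By (1), it is characterized by the stationarity condition
$$b_c=\Lambda C^T(y-Cb_c).\tag{2}$$

## IV. DISTRIBUTED REGRESSION

### A. The reduced estimator

Fix $E\ge1$ and split $C(x)=C^E(x)+C^{\setminus E}(x)$, where $C^E(x)$ keeps the first $E$ entries and is zero elsewhere. Split $C_i$ and $C$ likewise.

The reduced estimate $b_r$ minimizes $Q$ over the vectors supported on the first $E$ coordinates. Its stationarity condition is
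$$b_r=\Lambda(C^E)^Tr,\qquad r:=y-Cb_r.\tag{3}$$
Equivalently $b_r=V_r\mathcal Z$, where
$$\mathcal Z:=\tfrac1S(C^E)^Ty,\qquad V_r:=\Big(\tfrac1S\Lambda^{-1}+\tfrac1S(C^E)^TC^E\Big)^{-1}.$$
In this section, matrices are restricted to the first $E$ coordinates and vectors are padded with zeros.

### B. The distributed estimator

Given a guess $S_g>0$ of $S$, the sensors compute $\mathcal Z$ by average consensus and return
$$b_d:=V_d\mathcal Z,\qquad V_d:=\Big(\tfrac1{S_g}\Lambda^{-1}+I\Big)^{-1}.$$
The difference $V_d^{-1}-V_r^{-1}$ is the sum of
$$U_S:=\Big(\tfrac1{S_g}-\tfrac1S\Big)\Lambda^{-1}\qquad\text{and}\qquad U_C:=I-\tfrac1S(C^E)^TC^E.$$

## V. ERROR BOUNDS

### A. The published bound

Define
$$\gamma_a:=\sup_{x\in\mathcal X}\big\|\Lambda C^{\setminus E}(x)^T\big\|_2,\qquad\gamma_b:=\sup_{x\in\mathcal X}\big\|\Lambda C^{\setminus E}(x)^TC^E(x)\big\|_2,$$
$$\mathcal R(c_a,c_b):=(c_bS_{\max}+1)\,\|b_d-b_r\|_2+c_a\sum_{i=1}^S\big|y_i-C_i^Eb_d\big|.$$
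Then [1, Prop. 3] asserts that
$$\|b_d-b_r\|_2\le\|V_rU_Sb_d\|_2+\|V_rU_Cb_d\|_2,\tag{4}$$
$$\|b_d-b_c\|_2\le\mathcal R(\gamma_a,\gamma_b).\tag{5}$$
These are inequalities (26) and (27) of that paper.

**Proposition 2** *Inequality (5) is false in general. Let $\mathcal X=[0,1]$, $\mu$ be uniform, $\gamma=E=1$ and $S_g=S$, with any $S_{\max}\ge S$.*

*(i) For $S=1$ and $K(x,x')=2+2\sum_{m\ge1}3^{-m}\cos2\pi m(x-x')$, every $x_1$ and $y_1$ give*
$$\|b_d-b_c\|_2=\tfrac5{24}|y_1|,\qquad\mathcal R(\gamma_a,\gamma_b)=\tfrac4{24}|y_1|.$$

*(ii) For every $S\ge1$ and $M>0$ there is a kernel satisfying Assumption 1 such that, for $y_1=\dots=y_S=1$ and every choice of the locations,*
$$\|b_d-b_c\|_2>M\,\mathcal R(\gamma_a,\gamma_b).$$

The faulty step in [1] is the passage from its (54) to its (55). There, an ordering $A\succeq D\succ0$ is used to conclude that $\|A^{-1}v\|_2\le\|D^{-1}v\|_2$. For general $v$ this requires $A^{-2}\preceq D^{-2}$, and squaring does not preserve the positive semidefinite order [10, Chap. V].

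### B. The corrected bound

Let
$$\tau:=\sup_{x\in\mathcal X}\sum_{e>E}\frac{\lambda_e}{\gamma}\phi_e(x)^2,\qquad\kappa:=\sup_{x\in\mathcal X}\|C^E(x)\|_2,\qquad\eta:=\frac\tau2\sqrt{\frac{\lambda_1S_{\max}}{\gamma}}.$$
With $k:=\sup_xK(x,x)/\gamma<\infty$, the definitions give
$$\tau\le k,\qquad\kappa^2\le\frac{\gamma k}{\lambda_E},\qquad\gamma_a^2\le\frac{\lambda_{E+1}\tau}{\gamma},\qquad\gamma_b\le\kappa\gamma_a.\tag{6}$$
All the constants are therefore finite.

**Proposition 3** *Under Assumption 1, for every dataset and all $\gamma>0$, $E\ge1$ and $S_g>0$, inequality (4) holds and*
$$\|b_d-b_c\|_2\le\mathcal R(\gamma_a+\eta,\ \gamma_b+\kappa\eta).\tag{7}$$

The idea is to restore the discarded coefficients by adding to $b_r$ the vector
$$u:=\Lambda(C^{\setminus E})^Tr.\tag{8}$$
The sum $b_r+u$ is exactly the centralized estimate for the perturbed measurements $y+Cu$. The constants then have separate roles:

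- $\gamma_a$ and $\gamma_b$ control $u$, so the right side of (5) bounds the distance from $b_d$ to this perturbed estimate;
- $\tau$ controls the perturbation $Cu$ of the measurements;
- $\eta$ controls the effect of that perturbation on the estimate, which is the contribution missing from (5).

Like $\gamma_a$ and $\gamma_b$, the new constants do not depend on the data. They can be supplied off-line to [1, Alg. 1] with no extra communication.

The correction also preserves the rate in $E$ when the spectrum decays geometrically and the eigenfunctions are uniformly bounded. Indeed, orthonormality gives $\gamma_a\ge\lambda_{E+1}/\gamma$. So if $|\phi_e|\le\Phi$ for all $e$ and $\sum_{e>E}\lambda_e\le L\lambda_{E+1}$, then $\tau\le\Phi^2L\gamma_a$. The correction does, however, introduce the factor $\sqrt{\lambda_1S_{\max}/\gamma}$.

**Proposition 4** *For every $S\ge1$ and $0\le\theta<1$, there are a kernel satisfying Assumption 1 and a dataset, with $S_{\max}=S_g=S$ and $\gamma=E=1$, for which (7) fails when $\eta$ is replaced by $\theta\eta$.*

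### C. When the original constants suffice

Define
$$\alpha:=\inf\big\{\gamma\|b\|_K^2+\|Cb\|_2^2\ :\ b\in\mathcal H_K,\ \|b\|_2=1\big\}.$$
This quantity depends on the locations but not on the measurements. When $\gamma_b>0$, set $s:=\tau\kappa^2/\gamma_b^2$.

**Proposition 5** *Let Assumption 1 hold.*

*(i) Inequalities (4) and (5) hold for all data if $\|\cdot\|_2$ is replaced by $\|\cdot\|_K$ throughout, including in $\mathcal R$, in $\gamma_a$ and, as an operator norm, in $\gamma_b$.*

*(ii) If $\gamma_b>0$ and $\alpha\ge s$, then (5) holds as printed, for every $y$ and $S_g$.*

*(iii) Fix $K,\mu,\gamma,E$ with $\gamma_b>0$, and let the $x_i$ be i.i.d. with law $\mu$. For $S\ge s$, the event $\alpha\ge s$ has probability at least $1-s^2k^2/S$. Almost surely, it occurs for all sufficiently large $S$.*

**Remark 6** By (6), $s\ge\gamma/\lambda_{E+1}$. Part (iii) thus requires very large networks when the discarded eigenvalues are small. Prop. 3 has no such restriction.

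## VI. NUMERICAL EXAMPLES

All our examples can be evaluated exactly. They use $\mathcal X=[0,1]$, uniform $\mu$, $\gamma=E=1$, $S_g=S$, and the kernels
$$K(x,x')=\lambda+\tau(1-q)\sum_{m\ge1}q^{m-1}\cos2\pi m(x-x'),\tag{9}$$
where $0<q<1$ and $0<\tau\le\lambda$.

The leading eigenfunction is $\phi_1=1$, with eigenvalue $\lambda$. The others are $\sqrt2\cos2\pi mx$ and $\sqrt2\sin2\pi mx$, both with eigenvalue $\tau(1-q)q^{m-1}/2$. Hence the parameter $\tau$ in (9) is the constant $\tau$ of Sec. V-B, and for every $x$
$$\big\|\Lambda C^{\setminus E}(x)^T\big\|_2=\gamma_a=\tau\sqrt{\frac{1-q}{2(1+q)}}.\tag{10}$$
Moreover $U_S=U_C=0$, so $b_d=b_r$. The first term of $\mathcal R$ therefore vanishes, whatever $c_b$ and $S_{\max}$ are.

To obtain Prop. 2(i), take $S=1$, $\lambda=2$, $\tau=1$ and $q=1/3$. Then $\gamma_a=1/2$ and $K(x,x)=3$. Put $t:=\Lambda(C_1^{\setminus E})^T$, so that $\|t\|_2=1/2$, and let $e_1$ be the first coordinate vector. Solving (3) and (2) gives
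$$b_d=b_r=\tfrac23\,y_1e_1,\qquad b_c=\tfrac14\,y_1(2e_1+t).$$
Since $t$ is orthogonal to $e_1$,
$$\|b_d-b_c\|_2=|y_1|\sqrt{\tfrac1{36}+\tfrac1{64}}=\tfrac5{24}|y_1|,\qquad\mathcal R(\gamma_a,\gamma_b)=\tfrac12\cdot\tfrac13|y_1|=\tfrac4{24}|y_1|.$$

So (5) fails at every location whenever $y_1\ne0$. The same numbers contradict (40) and (55) of [1], and show that the quantity $\mathcal B(S_g)$ in its (28) need not be an upper bound on the error.

## VII. CONCLUSIONS

The first inequality of [1, Prop. 3] is correct and the second is not. Increasing $\gamma_a$ by $\eta$ and $\gamma_b$ by $\kappa\eta$ gives a valid bound under the same hypotheses, with a short proof. The original constants can be kept in the kernel norm, or under the condition of Prop. 5(ii).

These results do not contradict the simulations in [1], nor do they address the randomized surrogate $\mathcal B^*$ that its algorithm minimizes. It remains to be seen how much (7) can be improved for typical random locations at moderate network sizes.

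## APPENDIX

**Proof (of Prop. 3)** Put $h:=b_r-b_d$. From $V_r^{-1}b_r=\mathcal Z=V_d^{-1}b_d$ we get $h=V_r(U_S+U_C)b_d$, which gives (4).

Take $u$ as in (8), and put $w:=b_c-b_r$ and $z:=u-w$. By (3) and (2),
$$b_r+u=\Lambda C^Tr,\qquad b_c=\Lambda C^T(r-Cw).$$
Subtracting,
$$z=\Lambda C^TCw.\tag{11}$$
(This is equivalent to [1, (54)], with no operator inverted.) Pair (11) with $z$ using (1), and complete the square:
$$\gamma\|z\|_K^2=(Cu-Cz)^TCz=\tfrac14\|Cu\|_2^2-\big\|\tfrac12Cu-Cz\big\|_2^2\le\tfrac14\|Cu\|_2^2.$$
By Cauchy–Schwarz, every entry of $Cu$ satisfies
$$|C_ju|=\Big|\sum_{i}r_i\sum_{e>E}\frac{\lambda_e}{\gamma}\phi_e(x_i)\phi_e(x_j)\Big|\le\tau\|r\|_1.\tag{12}$$
Hence $\|z\|_2\le\sqrt{\lambda_1}\|z\|_K\le\eta\|r\|_1$.

Finally, $r_i=\rho_i-C_i^Eh$ with $\rho_i:=y_i-C_i^Eb_d$. The definitions of the constants then give
$$\|u\|_2\le\gamma_a\|\rho\|_1+\gamma_bS_{\max}\|h\|_2,\qquad\|r\|_1\le\|\rho\|_1+\kappa S_{\max}\|h\|_2.\tag{13}$$
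Since $b_c-b_d=h+u-z$, the triangle inequality yields (7). ∎

**Proof (of Props. 2 and 4)** Prop. 2(i) was proved in Sec. VI. For the rest, use (9) with $\lambda=1/S$ and $y=\mathbf 1$, the all-ones vector. Then $b_d=b_r=\frac12e_1$, and so
$$\mathcal R(c_a,c_b)=c_aS/2.\tag{14}$$

Let $G:=C^{\setminus E}\Lambda(C^{\setminus E})^T$. This $S\times S$ matrix is positive semidefinite with trace $S\tau$. Let $\beta$ be the first coordinate of $b_c$, and let $v:=\mathbf 1-Cb_c$. By (2),
$$\beta=\mathbf 1^Tv/S,\qquad(I+G)v=(1-\beta)\mathbf 1.$$
Thus $\beta=\sigma/(S+\sigma)$, where $\sigma:=\mathbf 1^T(I+G)^{-1}\mathbf 1\in(0,S]$. The eigenvalues of $G$ lie in $[0,S\tau]$, so
$$S-\sigma=\mathbf 1^TG(I+G)^{-1}\mathbf 1\ge\frac{\mathbf 1^TG\mathbf 1}{1+S\tau}.$$
Therefore
$$\|b_d-b_c\|_2\ge\frac12-\beta=\frac{S-\sigma}{2(S+\sigma)}\ge\frac{\mathbf 1^TG\mathbf 1}{4S(1+S\tau)}.\tag{15}$$

For Prop. 2(ii), take $\tau=1/S$. The diagonal entries of $G$ equal $1/S$. Because
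$$1+2\sum_{m\ge1}q^m\cos m\omega=\frac{1-q^2}{1-2q\cos\omega+q^2}>0,$$
the other entries are at least $-(1-q)/(2qS)$. So, for all locations, (15) gives
$$\|b_d-b_c\|_2\ge\frac1{8S}\Big(1-\frac{S(1-q)}{2q}\Big).$$
As $q\to1$ this lower bound tends to $1/(8S)$, while $\mathcal R(\gamma_a,\gamma_b)\to0$ by (10) and (14).

For Prop. 4, take $x_1=\dots=x_S$ and $S_{\max}=S$. Then $\mathbf 1^TG\mathbf 1=S^2\tau$ and $\eta=\tau/2$. By (15) and (14),
$$\|b_d-b_c\|_2\ge\frac{S\tau}{4}\cdot\frac1{1+S\tau},\qquad\mathcal R(\gamma_a+\theta\eta,c_b)=\frac{S\tau}4\Big(\theta+\frac{2\gamma_a}{\tau}\Big).$$
By (10), the first quantity exceeds the second when $\tau$ is small and $q$ is close to $1$. Both sides of (7) are continuous in the data, so the violation persists for nearby distinct locations. ∎

**Proof (of Prop. 5)** We keep the notation of the proof of Prop. 3. Pairing (11) with $w$ gives
$$\gamma\|w\|_K^2+\|Cw\|_2^2=\gamma\langle u,w\rangle_K,\tag{16}$$
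and hence $\|w\|_K\le\|u\|_K$.

*(i)* The derivations of (4) and of the first inequality in (13) work equally in the kernel norm, with the constants defined in that norm. It then suffices to note that $\|b_c-b_d\|_K\le\|h\|_K+\|u\|_K$.

*(ii)* Since $u$ vanishes on the first $E$ coordinates, $\gamma\|u\|_K^2=r^TCu$. By (16) and (12),
$$\alpha\|w\|_2^2\le\gamma\langle u,w\rangle_K\le\gamma\|u\|_K^2\le\tau\|r\|_1^2.$$
If $\alpha\ge s$, it follows from (13) and (6) that
$$\|w\|_2\le\frac{\gamma_b}{\kappa}\|r\|_1\le\gamma_a\|\rho\|_1+\gamma_bS_{\max}\|h\|_2.$$
Adding $\|h\|_2$ gives (5).

*(iii)* The vectors $\xi_i:=\Lambda^{1/2}C_i^T$ are i.i.d., with $\|\xi_i\|_2^2\le k$ and, by orthonormality, $\mathbb E[\xi_i\xi_i^T]=\Lambda$. Hence
$$\Delta:=\frac1S\sum_{i=1}^S\xi_i\xi_i^T-\Lambda$$
has mean squared Hilbert–Schmidt norm at most $k^2/S$. By Markov's inequality, its operator norm is at most $1/s$ with probability at least $1-s^2k^2/S$.

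On this event, take $b\in\mathcal H_K$ and put $a:=\Lambda^{-1/2}b$. Since $S\ge s$,
$$\gamma\|b\|_K^2+\|Cb\|_2^2\ \ge\ \|a\|_2^2+s\,a^T(\Lambda+\Delta)a\ \ge\ s\,a^T\Lambda a=s\|b\|_2^2.$$
Thus $\alpha\ge s$. Adding a sensor cannot decrease $\alpha$, so the events $\{\alpha\ge s\}$ increase with $S$. Their probabilities tend to one, which proves the almost sure statement. ∎
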